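\documentclass[a4paper,11pt]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\av}{\mathrm{av}}

\begin{document}

\title{A Dichotomy for Weighted Manipulation and Bribery of Scoring Rules in Single-Peaked and Nearly Single-Peaked Electorates with Top-Truncated Ballots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Menon and Larson classified weighted manipulation and bribery of three-candidate scoring rules in single-peaked electorates with top-truncated ballots, and noted that no characterization was known for more candidates. We give one for every fixed number of candidates, also when a fixed number of voters may violate single-peakedness. With round-down scoring, both problems are in P for $t$-approval rules and NP-complete for all other nontrivial scoring rules. With average scoring, they are in P for plurality and NP-complete for all other nontrivial scoring rules. We also measure the hardness by an explicit integer $\rho$, read off the scoring vector. For a fixed rule and total weight $W$, manipulation in single-peaked electorates takes time $W^{6\rho}$ up to a polynomial factor, and under the Exponential Time Hypothesis the exponent must be $\Omega(\rho)$. If the number of candidates is part of the input, both problems are strongly NP-complete for Borda under either scheme.
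\end{abstract}

\section{Introduction}

Since the work of Bartholdi et al.~\cite{btt}, computational hardness has been studied as a way of protecting elections against strategic behavior. Such protection depends on which ballots may be cast. If all ballots are complete and single-peaked, many NP-hard manipulation and bribery problems become easy~\cite{fhhr,brandt}. Menon and Larson~\cite{ml} showed that hardness can return when single-peaked voters may rank only their top few candidates.

Their central results concern scoring rules with three candidates. They proved that weighted coalitional manipulation is NP-complete for every nontrivial rule other than plurality and veto if truncated ballots are scored by rounding down, and for every nontrivial rule other than plurality if they are scored by averaging. They extended this to electorates with one maverick, that is, one voter who is not single-peaked, and outlined the corresponding results for weighted bribery. They also pointed out that the characterization for $m$ candidates, available for complete ballots~\cite{brandt}, was missing for truncated ones.

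This paper supplies that characterization. It also addresses a question that NP-completeness leaves unanswered. With a fixed number of candidates, all these problems can be solved in time polynomial in the total weight $W$ of the voters, so the protection is only as good as the degree of that polynomial. We attach to each scoring vector and evaluation scheme an integer $\rho\ge0$, defined in~\eqref{eq:rho}, which decides whether there is a protection and bounds how strong it is. Our results are as follows.

\begin{enumerate}
\item For every fixed scoring vector of length $m\ge3$, each of the three standard evaluation schemes, and every fixed number $\kappa\ge0$ of mavericks, weighted manipulation and weighted bribery are in P if $\rho=0$ and NP-complete otherwise (Theorems~\ref{thm:man} and~\ref{thm:brib}). The nontrivial rules with $\rho=0$ are all rules under round-up, the $t$-approval rules under round-down, and plurality under averaging.

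\item For a fixed rule, manipulation in single-peaked electorates takes time $W^{6\rho}$ up to a polynomial factor. Under the Exponential Time Hypothesis (ETH), the exponent cannot be lowered to $\delta\rho$, for an absolute constant $\delta>0$ and any rule with $\rho\ge1$. The lower bound also holds for bribery, where we match it up to a constant factor in the exponent under averaging (Theorem~\ref{thm:exp}).

\item Let the number of candidates be part of the input, and let the scoring vectors be efficiently computable with polynomially bounded entries. Under ETH, manipulation in single-peaked electorates with unary weights is in P exactly when $\rho$ is bounded. If $\rho$ grows polynomially, as it does for Borda under round-down and averaging, both problems are strongly NP-complete (Theorem~\ref{thm:fam}).
\end{enumerate}

All the lower bounds come from one construction. For each rule with $\rho\ge1$ we find at least $\max\{2,\rho\}$ single-peaked ballots whose average effect can be matched only by a coalition that splits into that many groups of equal weight.

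\subsubsection{Related Work}
For complete ballots, weighted coalitional manipulation was introduced by Conitzer et al.~\cite{csl}, and Hemaspaandra and Hemaspaandra~\cite{hh} classified it for all scoring vectors. Walsh~\cite{walsh07} began its study in single-peaked electorates. There, Faliszewski et al.~\cite{fhhr} classified three-candidate scoring rules and Brandt et al.~\cite{brandt} classified all scoring vectors. Mavericks were studied in~\cite{fhh14} and bribery in~\cite{fhh09}. From the latter we take, as did~\cite{ml}, the idea of passing from manipulation to bribery by making the manipulators heavy and splitting everyone else into light voters.

For truncated ballots without a domain restriction, Narodytska and Walsh~\cite{nw} treated Borda, and Menon and Larson~\cite{ml15} treated all three-candidate scoring rules. Two devices of~\cite{nw} reappear in our proofs: a dangerous candidate who forces long ballots, and the fact that averaging hands out a constant number of points. Fitzsimmons and Hemaspaandra~\cite{fh15} studied votes with ties. In~\cite{fh16} they showed, for any fixed number of candidates, that the easy cases of~\cite{brandt} stay easy under stricter notions of single-peakedness with ties. Those notions forbid most truncated ballots. We work in the model of~\cite{ml}, which they call single-peakedness with outside options.

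Walsh~\cite{walsh09} related the manipulation of veto with complete ballots to multiway number partitioning. Our ETH bounds rest on the lower bound of Bringmann et al.~\cite{bdw} for multiway partitioning, which sharpens that of Jansen et al.~\cite{jkms}.

\section{Preliminaries}

\subsection{Elections, Ballots, and Scoring Rules}

\subsubsection{Ballots}
There is a set $C$ of $m\ge3$ candidates, arranged on an axis $L$ that is part of the input. A \emph{ballot} of length $r$, where $1\le r\le m-1$, is a sequence of $r$ distinct candidates. A ballot of length $m-1$ is identified with the complete ranking it determines. A ballot or ranking is \emph{single-peaked} if each of its prefixes is an interval of $L$. Every single-peaked ballot extends to a single-peaked complete ranking.

Each voter has a ballot and a positive integer weight, written in binary unless we say otherwise. A voter whose ballot is not single-peaked is a \emph{maverick}. An electorate is \emph{$\kappa$-maverick} if it has at most $\kappa$ mavericks, so $\kappa=0$ is the single-peaked case.

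\subsubsection{Scoring Rules}
A scoring vector $\alpha$ consists of integers $\alpha_1\ge\dots\ge\alpha_m$. We translate it so that $\alpha_m=0$ and exclude the trivial rule, so $\alpha_1>0$. The rule is \emph{$t$-approval} if $\alpha_1=\dots=\alpha_t$ and $\alpha_{t+1}=0$. Plurality is the case $t=1$ and veto the case $t=m-1$. Borda is $(m-1,\dots,1,0)$.

To score a ballot of length $r$, extend it to a complete ranking and give the $i$th candidate the $i$th entry of a \emph{template}, which depends on the evaluation scheme~\cite{nw,ml}:
\begin{enumerate}
\item \textbf{Round-up ($\uparrow$):} $(\alpha_1,\dots,\alpha_r,0,\dots,0)$.
\item \textbf{Round-down ($\downarrow$):} $(\alpha_{m-r},\dots,\alpha_{m-1},0,\dots,0)$.
\item \textbf{Average ($\av$):} $(\alpha_1,\dots,\alpha_r,\mu_r,\dots,\mu_r)$, where $\mu_r=\frac{1}{m-r}\sum_{j>r}\alpha_j$.
\end{enumerate}
The choice of extension does not matter. Each template is nonincreasing, has entries in $[0,\alpha_1]$, and becomes integral when multiplied by $m-r$. The winners are the candidates of largest total weighted score.

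Call $j$ a \emph{drop} if $\alpha_j>\alpha_{j+1}$. Throughout, $e$ is the first drop and $t$ is the last one. Define
\begin{equation}\label{eq:rho}
\rho_\uparrow=0,\qquad
\rho_\downarrow=\max_{j\text{ a drop}}\min\{j-e,\;m-1-(j-e)\},\qquad
\rho_\av=t-1 .
\end{equation}
We write $\rho$ for the value belonging to the scheme at hand. Thus $\rho_\downarrow=0$ exactly for the $t$-approval rules, and $\rho_\av=0$ exactly for plurality.

\begin{example}
Some values of the parameter are listed below.
\[
\begin{array}{l|c|c}
\text{rule}&\rho_\downarrow&\rho_\av\\\hline
t\text{-approval}&0&t-1\\
(2,1,0,\dots,0)&1&1\\
(2,1,\dots,1,0)\quad&1&m-2\\
\text{Borda}&\;\lfloor(m-1)/2\rfloor\;&\;m-2\;
\end{array}
\]
\end{example}

For each candidate $c$, fix a \emph{unit ballot} $u_c$. This is a single-peaked ballot that starts with $c$ and has length $m-t$ under round-down and length $1$ otherwise. It gives the same score to all candidates other than $c$, and $\lambda$ more to $c$. Here $\lambda$ equals $\alpha_1$, $\alpha_t$ or $\alpha_1-\mu_1$ in the three schemes, respectively. In all cases $(m-1)\lambda$ is a positive integer, and $\lambda=\alpha_1$ if $\rho=0$.

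\subsection{Manipulative Actions}

\begin{definition}[CWCM]
In constructive weighted coalitional manipulation, the input consists of the axis, an electorate $S$, the weights of some additional voters called manipulators, and a candidate $p$. The question is whether the manipulators can choose ballots that make $p$ a winner.
\end{definition}

\begin{definition}[Weighted bribery]
The input consists of the axis, an electorate, a budget $B$, and a candidate $p$. The question is whether $p$ can be made a winner by replacing the ballots of at most $B$ voters.
\end{definition}

In the $\kappa$-maverick version of either problem, the electorate must be $\kappa$-maverick both before and after the action. Both problems are in NP.

Let $s_u(c)$ be the score that ballot $u$ gives to $c$. The \emph{gain} of $u$ is the vector $g(u)$ with entries $g_c(u)=s_u(p)-s_u(c)\in[-\alpha_1,\alpha_1]$ for $c\ne p$. The gain $g(V)$ of an electorate is the weighted sum of the gains of its ballots, and $p$ wins if and only if $g(V)\ge0$. Vectors are compared coordinatewise. We say that $u'$ \emph{dominates} $u$ if $g(u')\ge g(u)$. The next fact is essentially \cite[Lemma~2]{fh16}.

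\begin{lemma}\label{lem:first}
Every single-peaked ballot is dominated by a single-peaked ballot that starts with $p$.
\end{lemma}

\begin{proof}
Extend the ballot to a single-peaked ranking, and let $p$ be in position $i$. The first $i$ candidates form an interval with $p$ at one end. Reorder them by increasing distance from $p$, and cut the ranking to the original length. The result is single-peaked. The gain over any reordered candidate was at most $0$ and is now at least $0$. All later candidates keep their scores, and the score of $p$ does not fall. \qed
\end{proof}

\subsection{Computational Complexity}

\begin{definition}[$k$-way Partition]
The input consists of $n$ positive integers, called items, and targets $\tau_1,\dots,\tau_k\ge0$ with the same total as the items. The question is whether the items can be split into $k$ parts with sums $\tau_1,\dots,\tau_k$. An instance is \emph{balanced} if all targets are equal and no item is more than twice another.
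\end{definition}

The problem is NP-hard for $k=2$ and strongly NP-hard if $k$ is part of the input, as it includes Partition and 3-Partition~\cite{gj}. One can always increase $k$ by adding zero targets. Write $\tau$ for the largest target.

\begin{proposition}[Bringmann et al.~\cite{bdw}]\label{prop:eth}
Assuming ETH, there is $\delta_0>0$ such that for no fixed $k\ge2$ can $k$-way Partition be solved in time $n^{O(1)}\tau^{\delta_0k}$.
\end{proposition}

Their Theorem~1.1 excludes time $2^{o(n)}\tau^{o(k)}$ for bin packing, and is proved through the problem above. For each fixed $k\ge2$, they map a sparse 3-CNF formula on $\nu$ variables to an instance with $O(\nu)$ items and $\tau=2^{O(\nu/k)}\nu^{O(1)}$ (see \cite[Section~2.1]{bdw}), which gives the form stated here.

Standard padding makes an instance balanced.

\begin{lemma}\label{lem:bal}
An instance of $k$-way Partition with $n$ items of total $A$ can be turned in polynomial time into an equivalent balanced instance with $k(n+k)$ items and common target $K=O(k(n+k)A)$.
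\end{lemma}

\begin{proof}
Add the items $3A-\tau_j$ for $j=1,\dots,k$, and set all targets to $3A$. No two new items fit into one part, so the instance is equivalent. It has $n'=n+k$ items of total $3kA$. Now put $M=3kA+1$, add $M$ to every item, introduce $(k-1)n'$ further items equal to $M$, and let $K=n'M+3A$. All items lie in $[M,2M)$. A part of sum $K$ has exactly $n'$ items, whose excesses over $M$ sum to $3A$. Conversely, any solution of the previous instance can be filled up to $n'$ items per part. \qed
\end{proof}

\section{Manipulation}

We treat single-peaked and nearly single-peaked electorates together.

\begin{theorem}\label{thm:man}
Fix a nontrivial scoring vector of length $m\ge3$, an evaluation scheme, and $\kappa\ge0$. In $\kappa$-maverick electorates with top-truncated ballots, CWCM is in P if $\rho=0$ and NP-complete otherwise. Explicitly:
\begin{enumerate}
\item under \textbf{round-up} it is in P;
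\item under \textbf{round-down} it is in P for $t$-approval, $1\le t\le m-1$, and NP-complete for every other rule;
\item under \textbf{average} it is in P for plurality and NP-complete for every other rule.
\end{enumerate}
\end{theorem}

The easy cases of round-up, plurality and veto are already in~\cite{ml}. For hardness, we first isolate the structure that a reduction needs, and then find it in every rule with $\rho\ge1$.

\subsection{Frames}

\begin{definition}[Frame]
A \emph{$k$-frame} consists of an axis, a candidate $p$, and single-peaked ballots $v_1,\dots,v_k$, with mean gain $\bar g=\frac1k\sum_jg(v_j)$, such that the following hold.
\begin{description}
\item[(F1)] There is a probability vector $\psi$ on $C\setminus\{p\}$ such that every $v_j$ maximizes $\psi\cdot g(u)$ over all ballots $u$, single-peaked or not.
\item[(F2)] The single-peaked ballots can be divided into $k$ classes so that every probability distribution on them with mean gain at least $\bar g$ gives each class probability $1/k$.
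\end{description}
\end{definition}

Property (F2) yields hardness of manipulation, and (F1) will be used for bribery. In checking (F2), we only need to assign classes to ballots that can occur in the support of such a distribution.

\begin{lemma}\label{lem:red}
Take a $k$-frame, a number $\kappa\ge0$, and a balanced instance of $k$-way Partition with items $w_1,\dots,w_N$, smallest item $w$, and common target $K$. Put $h=(m-1)\lambda$ and $\Lambda=2m^2\alpha_1h$. In time polynomial in $m,k,\alpha_1,\kappa,N$ and $\log K$, one can build an electorate $S$ such that:
\begin{enumerate}
\item $S$ has exactly $\kappa$ mavericks, and $g(S)=-\Lambda kK\bar g$;
\item each voter in $S$ has weight at most $mhw$, and the total weight is at most $K$ times a polynomial in $m,k,\alpha_1,\kappa$;
\item in $\kappa$-maverick CWCM with non-manipulators $S$, manipulators of weights $\Lambda w_1,\dots,\Lambda w_N$ can make $p$ win if and only if the partition exists.
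\end{enumerate}
\end{lemma}

\begin{proof}
Start with $\kappa$ voters of weight $(m-2)h$ whose ballot consists of the two ends of the axis. They are mavericks since $m\ge3$. For each $j$, add a voter with ballot $v_j$ and weight $(m-r_j-1)\Lambda K$, where $r_j$ is the length of $v_j$. Here and below, voters of weight zero are omitted.

Suppose that each $v_j$ received a further weight $\Lambda K$. Every ballot of length $r$ would then have total weight divisible by $(m-r)h$, so each candidate $c$ would have score $hz_c$ for some integer $z_c$. Let $z^*=\max_cz_c$. For each $c$, add a voter with ballot $u_c$ and weight $(m-1)(z^*-z_c)$. This voter raises $c$ by $h(z^*-z_c)$ relative to everyone else. Call the resulting electorate $S$. With the further weights all candidates would tie, which proves the first claim.

All weights so far are at most $K$ times a polynomial in $m,k,\alpha_1,\kappa$. The mavericks already have weight at most $mhw$. Split each other voter into as few voters as possible with the same ballot and weight at most $mhw$. Since $K\le2Nw$, this creates polynomially many voters. The second claim follows.

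If the partition exists, let the manipulators in part $j$ cast $v_j$. Then all candidates tie. Conversely, suppose that the manipulators succeed. Their ballots are single-peaked because $S$ contains $\kappa$ mavericks. Pick a manipulator with probability proportional to its weight. Their total weight is $\Lambda kK$, so the mean gain of the chosen ballot is at least $\bar g$. By (F2), each class carries weight $\Lambda K$, and the classes give the partition. \qed
\end{proof}

\subsection{The Average Scheme}

\begin{lemma}\label{lem:av}
Under the average scheme there is a $t$-frame.
\end{lemma}

\begin{proof}
Let the axis be $c_1,\dots,c_m$, with $p=c_1$, and let $v_j=(c_1,\dots,c_j)$ for $1\le j\le t$. Every ballot $u$ hands out $\sum_i\alpha_i$ points, so the entries of $g(u)$ sum to $m\,s_u(p)-\sum_i\alpha_i$. This is largest exactly when $s_u(p)=\alpha_1$. Hence (F1) holds with $\psi$ uniform. It also follows that a distribution with mean gain at least $\bar g$ has mean gain exactly $\bar g$, and uses only ballots that give $p$ the score $\alpha_1$.

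Let $u$ be such a single-peaked ballot, of length $r$. As $\mu_r<\alpha_1$, it ranks $p$, say in position $i$. Its first $i$ candidates form an interval containing $c_1$, so they are $c_1,\dots,c_i$, and each receives $\alpha_1$. The ballot must continue with $c_{i+1},\dots,c_r$. It therefore gives the same scores as $(c_1,\dots,c_r)$. All lengths $r\ge t$ have the template $\alpha$, so $g(u)=g(v_j)$ for $j=\min\{r,t\}$. Put $u$ in class $j$.

The difference $s_u(c_j)-s_u(c_{j+1})$ is a linear function of $g(u)$. It is zero for $u=v_i$ with $i<j$, and equals $\alpha_j-\mu_j>0$ for $u=v_j$. Thus $g(v_1),\dots,g(v_t)$ are linearly independent, and the mean $\bar g$ forces probability $1/t$ on each class. \qed
\end{proof}

\subsection{The Round-Down Scheme}

Here we place $p$ inside the axis. The ballots of the frame insert a block of candidates from one side of $p$ at different places among the candidates on the other side. The main step is to show that no mixture of other interleavings can imitate them.

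\begin{lemma}\label{lem:down}
Suppose that $e+d$ is a drop, where $1\le d\le m-3$. Under round-down there is a $k$-frame with $k=\min\{d+1,\,m-1-d\}$.
\end{lemma}

\begin{proof}
Write the template for length $m-e$ as $(\alpha_1,\eta_1,\dots,\eta_{m-2},0)$. Then $\alpha_1>\eta_1$ and $\eta_d>\eta_{d+1}$. Let $\ell=\min\{d,m-2-d\}=k-1$ and $R=m-2-\ell$. Since $\ell\le d\le R$,
\begin{equation}\label{eq:gap}
\eta_i\ge\eta_d>\eta_{d+1}\ge\eta_{i+R}\qquad(1\le i\le\ell).
\end{equation}
Take the axis $a_\ell,\dots,a_1,p,b_1,\dots,b_R,f$. For $x=0,\dots,\ell$, let $v_x$ consist of the first $m-e$ candidates of the single-peaked ranking
\[
(p,\;a_1,\dots,a_x,\;b_1,\dots,b_R,\;a_{x+1},\dots,a_\ell,\;f).
\]
Each $v_x$ has gain $\alpha_1$ over $f$, so (F1) holds with $\psi$ concentrated on $f$. For (F2), consider a distribution on single-peaked ballots with mean gain at least $\bar g$.

\medskip\noindent\textbf{Step 1: only interleavings occur.}
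Every ballot in the support must give $\alpha_1$ to $p$ and $0$ to $f$. Its length $r$ is therefore at least $m-e$, and the entries of its gain sum to
\[
m\alpha_1-(\alpha_{m-r}+\dots+\alpha_{m-1}).
\]
Among $r\ge m-e$, this is uniquely maximized by $r=m-e$, the length of the $v_x$. So all ballots in the support have length $m-e$, and the mean gain is exactly $\bar g$. As $p$ always receives $\alpha_1$, each candidate has the same mean score as under the uniform distribution on $v_0,\dots,v_\ell$.

Since $\alpha_1>\eta_1$, a ballot in the support starts with $p$. Extend it to a single-peaked ranking. Candidate $f$ and everyone after it score $0$, so we may move $f$ to the end. The remaining scores $\eta_1,\dots,\eta_{m-2}$ are then handed out along an interleaving of $(a_1,\dots,a_\ell)$ and $(b_1,\dots,b_R)$.

\medskip\noindent\textbf{Step 2: each $a_i$ receives $\eta_i$ or $\eta_{i+R}$.}
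In an interleaving, let $y_i$ be the number of $b$'s before $a_i$, so that $y_1\le\dots\le y_\ell$. Put $\omega_i=\eta_i-\eta_{i+1}\ge0$. Candidate $a_i$ is in place $i+y_i$, and $b_j$ is in place $j+|\{i:y_i<j\}|$. By telescoping, their scores are
\begin{equation}\label{eq:scores}
s(a_i)=\eta_i-\sum_{j=1}^{y_i}\omega_{i+j-1},\qquad
s(b_j)=\eta_{\ell+j}+\sum_{i:\,y_i\ge j}\omega_{i+j-1}.
\end{equation}
Define
\[
D_i=\sum_{j=1}^R\omega_{i+j-1}=\eta_i-\eta_{i+R},\qquad
J_i=\frac1{D_i}\sum_{j=1}^Rj\,\omega_{i+j-1},
\]
where $D_i>0$ by~\eqref{eq:gap}. Consider the following affine function of the scores, rewritten using~\eqref{eq:scores}:
\begin{align*}
\Phi&=\sum_{i=1}^\ell J_i\bigl(s(a_i)-\eta_i\bigr)+\sum_{j=1}^Rj\bigl(s(b_j)-\eta_{\ell+j}\bigr)\\
&=\sum_{i=1}^\ell\;\sum_{j=1}^{y_i}\omega_{i+j-1}\,(j-J_i).
\end{align*}
The number $J_i$ is the mean of $1,\dots,R$ under the weights $\omega_{i+j-1}$. If the indices $j\le y_i$ carry none or all of the weight $D_i$, the $i$th inner sum is zero. Otherwise their weighted mean is strictly below $J_i$, and the inner sum is negative. Hence $\Phi\le0$, with equality exactly when $s(a_i)\in\{\eta_i,\eta_{i+R}\}$ for all $i$.

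Equality holds for every $v_x$. By Step~1, the mean of $\Phi$ under our distribution is therefore zero, so equality holds for every ballot in its support.

\medskip\noindent\textbf{Step 3: the classes are equally likely.}
The scores of $a_1,\dots,a_\ell$ are nonincreasing. By Step~2 and~\eqref{eq:gap}, each ballot in the support has a unique $x\in\{0,\dots,\ell\}$ such that $s(a_i)=\eta_i$ for $i\le x$ and $s(a_i)=\eta_{i+R}$ for $i>x$. Let $x$ be its class. In particular, $v_x$ has class $x$. The mean score of $a_i$ is $\eta_{i+R}+D_i\Pr[x\ge i]$. By Step~1, the probabilities $\Pr[x\ge i]$ are thus those of the uniform distribution on $\{0,\dots,\ell\}$. \qed
\end{proof}

One family of hard vectors has no drop to which Lemma~\ref{lem:down} applies.

\begin{lemma}\label{lem:special}
Let $\alpha=(\alpha_1,\alpha_2,\dots,\alpha_2,0)$ with $\alpha_1>\alpha_2>0$. Under round-down there is a $2$-frame.
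\end{lemma}

\begin{proof}
Call a ballot \emph{leading} if it starts with $p$ and has length $m-1$. A leading ballot has gain $\alpha_1$ over the omitted candidate and $\alpha_1-\alpha_2$ over all others. Any other ballot gives $p$ at most $\alpha_2$, so its gains are at most $\alpha_2$.

\medskip\noindent\textbf{Case 1: $2\alpha_1>3\alpha_2$.}
Put $p$ inside the axis, and let $a$ and $b$ be the ends. Let $v_1$ and $v_2$ be single-peaked leading ballots omitting $a$ and $b$, respectively. The sum $g_a+g_b$ equals $2\alpha_1-\alpha_2$ for leading ballots omitting $a$ or $b$, and is smaller for all other ballots. This gives (F1) with $\psi_a=\psi_b=1/2$. A distribution with mean gain at least $\bar g$ uses only these two classes of ballots, and its mean gain over $a$ is exactly $\bar g_a$. The classes have different gains over $a$, so each has probability $1/2$.

\medskip\noindent\textbf{Case 2: $2\alpha_1\le3\alpha_2$.}
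Put $p$ at one end of the axis. Let $a$ be the other end and $b$ the neighbor of $p$. Let $v_1$ be the only single-peaked leading ballot, which omits $a$, and let $v_2=(p)$. Set
\[
\psi_a=\frac{2\alpha_2-\alpha_1}{\alpha_2},\qquad\psi_b=\frac{\alpha_1-\alpha_2}{\alpha_2},
\]
and let $\psi$ vanish elsewhere. Then $\psi_a\ge\psi_b>0$ and $\psi_a+\psi_b=1$. A leading ballot omitting $c$ has $\psi\cdot g=\alpha_1-\alpha_2+\alpha_2\psi_c\le\alpha_2$, with equality for $v_1$. Any other ballot has $\psi\cdot g\le\alpha_2$, with equality for $v_2$. This proves (F1).

A ballot that is not leading and attains equality has $g_b=\alpha_2$. All ranked candidates receive positive scores, so it ranks $p$ but not $b$. If it is single-peaked, it is $v_2$. Hence a distribution as in (F2) uses only $v_1$ and $v_2$, and its mean gain over $a$ is exactly $\bar g_a$. Since $g_a(v_1)\ne g_a(v_2)$, each has probability $1/2$. \qed
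\end{proof}

\subsection{Completing the Dichotomy}

\begin{proposition}\label{prop:frame}
If $\rho\ge1$, there is a $k$-frame with $\max\{2,\rho\}\le k\le m$. It can be computed from $\alpha$ in polynomial time.
\end{proposition}

\begin{proof}
Under the average scheme, Lemma~\ref{lem:av} gives $k=\rho+1$. Under round-down, the drops after $e$ have the form $e+d$ with $1\le d\le m-2$, and $d=m-2$ contributes only $1$ to the maximum in~\eqref{eq:rho}. So if some drop has $1\le d\le m-3$, then such a drop attains the maximum, and Lemma~\ref{lem:down} applies to it. Otherwise the drops are exactly $1$ and $m-1$. Then $\rho=1$ and Lemma~\ref{lem:special} applies. \qed
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:man}.}
If $\rho=0$, every entry of $g(u_p)$ equals $\alpha_1$. Thus the single-peaked ballot $u_p$ dominates all ballots, and it suffices to test whether $p$ wins when every manipulator casts it. If $\rho\ge1$, take the frame of Proposition~\ref{prop:frame}. Lemmas~\ref{lem:bal} and~\ref{lem:red} reduce $k$-way Partition, with $k\ge2$, to CWCM. \qed

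\medskip
With three candidates, allowing truncation under round-down never removes a protection. With more candidates it can. For $(1,1,0,0,0)$, CWCM is NP-complete with complete single-peaked ballots~\cite{fhhr}, but Theorem~\ref{thm:man} puts it in P under round-down.

\section{Bribery}

A briber chooses voters as well as ballots, and may bribe an existing maverick to make room for a more useful one. Property (F1) shows that neither freedom helps in our instances.

\begin{theorem}\label{thm:brib}
Fix a nontrivial scoring vector of length $m\ge3$, an evaluation scheme, and $\kappa\ge0$. In $\kappa$-maverick electorates with top-truncated ballots, weighted bribery is in P if $\rho=0$ and NP-complete otherwise.
\end{theorem}

\begin{proof}
Let $\rho=0$. Since $u_p$ is single-peaked and dominates every ballot, all bribed voters may be given $u_p$. For the same reason, among voters with the same ballot it is best to bribe the heaviest. There is a constant number of possible ballots, so we can try all choices of how many voters to bribe for each.

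Let $\rho\ge1$. Take the frame of Proposition~\ref{prop:frame}, a balanced instance $w_1,\dots,w_N$, and the electorate $S$ and notation of Lemma~\ref{lem:red}. Add $N$ \emph{item voters} of weights $\Lambda w_1,\dots,\Lambda w_N$, all casting $u_c$ for some $c\ne p$. Set the budget to $N$. If the partition exists, bribing the item voters makes $p$ win.

Conversely, consider a bribery that changes $b\ge1$ voters of $S$. It leaves at least $b$ item voters unchanged. Let $\Psi=\psi\cdot\bar g$. By (F1), this is the maximum of $\psi\cdot g(u)$ over all ballots. In particular,
\[
\Psi\ge\psi\cdot g(u_p)=\lambda>1/m,\qquad\text{whereas}\qquad\psi\cdot g(u_c)\le0 .
\]
If $S$ were unchanged and every item voter attained $\Psi$, the electorate would have $\psi\cdot g=0$. Relative to this, each bribed voter of $S$ adds at most $2\alpha_1\cdot mhw$. Each unchanged item voter subtracts more than $\Lambda w/m=2\alpha_1mhw$, and no item voter adds anything. So the final electorate has $\psi\cdot g<0$, and $p$ loses.

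A successful bribery therefore changes only item voters. It is then a successful manipulation in the sense of Lemma~\ref{lem:red}, and the partition exists. \qed
\end{proof}

\begin{corollary}
Theorems~\ref{thm:man} and~\ref{thm:brib} also hold if $p$ must be the unique winner.
\end{corollary}

\begin{proof}
The algorithms only need a different final test. In the hard instances, multiply all weights by $2\alpha_1\,m!$ and add a voter of weight $1$ who casts $u_p$ and is not a manipulator. Whatever the old voters cast, each entry of their total gain is a multiple of $2\alpha_1$. The new voter contributes $\lambda>0$ to each entry if left alone, and at most $\alpha_1$ in any case. So $p$ can be made the unique winner exactly when it could be made a winner before. \qed
\end{proof}

\section{How Strong Are the Protections?}

Frames of size two would have sufficed for NP-hardness. We now use their full size, and show that for manipulation it captures the complexity up to a constant factor in the exponent. Let $W$ be the total weight of all voters, manipulators included, and let $|I|$ be the length of the input.

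\begin{theorem}\label{thm:exp}
For top-truncated ballots, and scoring vectors and schemes with $\rho\ge1$, the following hold.
\begin{enumerate}
\item In single-peaked electorates, CWCM can be solved in time
\[
W^{6\rho}\,(m^\rho\alpha_1)^{O(\rho)}\,|I|^{O(1)},
\]
even if $\alpha$ is part of the input. For fixed $\alpha$ this is $W^{6\rho}|I|^{O(1)}$.
\item For fixed $\alpha$ under the average scheme, both CWCM and weighted bribery in single-peaked electorates can be solved in time $W^{2\rho}|I|^{O(1)}$, where the degree of the polynomial may depend on $m$.
\item Assuming ETH, there is an absolute constant $\delta>0$ such that, for every fixed $\alpha$, scheme and $\kappa\ge0$, neither problem can be solved in $\kappa$-maverick electorates in time $W^{\delta\rho}|I|^{O(1)}$.
\end{enumerate}
\end{theorem}

The algorithms rely on the fact that all but $O(\rho)$ candidates can be treated as one.

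\begin{lemma}\label{lem:few}
Let $\rho\ge1$, and fix the axis and $p$. There are a set $U$ of single-peaked ballots starting with $p$ and a set $X\subseteq C\setminus\{p\}$ with the following properties. Every single-peaked ballot is dominated by one in $U$. Each ballot in $U$ gives all candidates outside $X\cup\{p\}$ a common score, which depends only on its length. Finally, $|X|\le2\rho$ under the average scheme and $|X|\le6\rho$ under round-down.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:first}, we consider only single-peaked ballots starting with $p$.

Under the average scheme, let $U$ contain those of length at most $t$. Longer ballots can be cut to length $t$ without changing any score. Let $X$ contain the candidates other than $p$ within distance $\rho=t-1$ of $p$. No ballot in $U$ ranks anyone outside $X\cup\{p\}$.

Under round-down, let $U$ contain the ballots of length $m-q$ for which $q$ is a drop. Consider a ballot of length $m-q$ with $q$ arbitrary. If $q>t$, its gain is zero and $u_p\in U$ dominates it. Otherwise, let $q'$ be the least drop with $q'\ge q$, and cut the ballot to length $m-q'$. Then $p$ keeps its score $\alpha_q=\alpha_{q'}$, and no other score rises.

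Let $X$ contain the candidates other than $p$ that are within distance $\rho$ of $p$, or among the $2\rho$ outermost at either end of the axis. In a single-peaked ranking starting with $p$, every candidate outside $X\cup\{p\}$ has a position in $[\rho+2,\,m-2\rho]$. It remains to show that, for each drop $q$, the template for length $m-q$ is constant on this range.

This template decreases after position $i$ only if $i=j-q+1$ for a drop $j\ge q$. By~\eqref{eq:rho}, every drop is \emph{early}, meaning at most $e+\rho$, or \emph{late}, meaning at least $e+m-1-\rho$. If $j$ is early or $q$ is late, then $i\le\rho+1$. Otherwise $j$ is late and $q$ is early, so $i\ge m-2\rho$. \qed
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:exp}.}
\emph{Part 1.} Let $Q=1$ under round-down, and let $Q=\prod_{r=1}^t(m-r)\le m^{\rho+1}$ under the average scheme. All scores are multiples of $1/Q$. By Lemma~\ref{lem:few}, the manipulators may be restricted to $U$. The gain of a ballot in $U$ is determined by its length and its scores on $X$, so there are at most $m(Q\alpha_1+1)^{|X|}$ different gains.

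We list these gains as follows. For each permitted length and each interval $Y$ containing $p$, store all assignments of scores to $X\cap Y$ that arise by applying the template to a single-peaked ranking of $Y$ starting with $p$. The last candidate of such a ranking is an end of $Y$. So each list is computed from those of at most two shorter intervals, and $Y=C$ gives what we need.

Now process the manipulators one at a time. Maintain a table indexed by their total gain on $X$. Each reachable entry stores the largest total gain attainable over the remaining candidates, which is the same for all of them. (If there are none, it only records reachability.) The table has at most $(Q\alpha_1W+1)^{|X|}$ entries, and each step extends every entry by every listed gain. At the end, accept if some entry, added to $g(S)$, is nonnegative. Since $|X|\le6\rho$, the time bound follows.

\medskip\noindent\emph{Part 2.} Here $|X|\le2\rho$, which gives the claim for CWCM. For bribery, we may assume that bribed voters receive ballots from $U$, whose gains are nonnegative.

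Call a ballot $u$ \emph{low} if $g(u)\le0$. Suppose that a voter of weight $w$ with a low ballot $u$ is bribed to $u'\in U$, while a voter of weight $w'>w$ with the same ballot is not bribed. Exchanging their roles changes the total gain by $(w'-w)(g(u')-g(u))\ge0$. Thus it suffices to try, for each low ballot, every number of its heaviest voters. For fixed $m$ there are polynomially many choices.

A single-peaked ballot of length $r$ that is not low gives $p$ more than its least score. So $p$ is among its first $\min\{r,t\}$ candidates. These form an interval within $X\cup\{p\}$, and all other candidates receive a common score. Its gain is therefore constant outside $X$ as well.

For each choice above, treat the unbribed voters with low ballots as fixed, and run the table computation over all other voters. The selected voters with low ballots must take a ballot from $U$. The others may keep their ballots or take one from $U$. One extra index counts the bribes. The gains on $X$ take at most $(2Q\alpha_1W+1)^{2\rho}$ values, which gives the bound.

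\medskip\noindent\emph{Part 3.} Take a $k$-frame with $k\ge\max\{2,\rho\}$, and an instance of $k$-way Partition with $n$ items and largest target $\tau$. Apply Lemma~\ref{lem:bal}, followed by Lemma~\ref{lem:red} or the reduction of Theorem~\ref{thm:brib}. As $\alpha$ and $\kappa$ are fixed, the resulting election has $W=O(n\tau)$ and size polynomial in $n$ and $\log\tau$. An algorithm with running time $W^{\delta\rho}|I|^{O(1)}$ would solve the original instance in time $n^{O(1)}\tau^{2\delta k}$. For $\delta=\delta_0/2$, this contradicts Proposition~\ref{prop:eth}. \qed

\medskip
Finally, we let the number of candidates vary, and ask when the protection survives small weights.

\begin{theorem}\label{thm:fam}
Fix an evaluation scheme and a family $(\alpha^m)_{m\ge3}$ of nontrivial scoring vectors. Suppose that $\alpha^m$ is computable in time polynomial in $m$ and has integer entries bounded by a polynomial in $m$. Let $\rho(m)$ be its parameter. With top-truncated ballots, $m$ part of the input, and weights in unary, the following hold.
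\begin{enumerate}
\item If $\rho(m)$ is bounded, CWCM in single-peaked electorates is in P.
\item If $\rho(m)$ is unbounded and ETH holds, neither CWCM nor weighted bribery is in P.
\item If $\rho(m)\ge m^\varepsilon$ for some $\varepsilon>0$ and all large $m$, both problems are NP-complete.
\end{enumerate}
The last two statements hold in $\kappa$-maverick electorates for every fixed $\kappa\ge0$.
\end{theorem}

\begin{proof}
The first statement follows from part~1 of Theorem~\ref{thm:exp}, together with the ballot $u_p$ when $\rho(m)=0$.

For the second, a polynomial algorithm would run in time $O(W^c)$ for every fixed $m$, with $c$ independent of $m$. Choosing $m$ with $\delta\rho(m)>c$ contradicts part~3 of Theorem~\ref{thm:exp}.

For the third, take an instance of $k'$-way Partition with $k'$ part of the input and all numbers in unary. Choose a sufficiently large $m\ge(k')^{1/\varepsilon}$, polynomial in $k'$. Proposition~\ref{prop:frame} gives a $k$-frame with $k'\le k\le m$. Add $k-k'$ zero targets, and apply Lemma~\ref{lem:bal}, followed by Lemma~\ref{lem:red} or the reduction of Theorem~\ref{thm:brib}. The running time and all weights are polynomial in the length of the unary input. \qed
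\end{proof}

In particular, both problems are strongly NP-complete in single-peaked electorates for Borda under round-down, and for Borda and veto under the average scheme. In contrast, manipulating $(2,1,\dots,1,0)$ under round-down in single-peaked electorates is NP-complete for every fixed $m\ge3$, but is in P with unary weights even if $m$ is unbounded.

\section{Conclusion and Future Work}

We classified weighted manipulation and weighted bribery with top-truncated ballots for all scoring vectors, under the three standard schemes and with any fixed number of mavericks. Under ETH, the same parameter $\rho$ determines, up to a constant factor, the best exponent of the total weight for manipulation in single-peaked electorates.

For bribery under round-down we proved only the lower bound on this exponent. We do not know whether the choice of voters can make bribery much harder than manipulation when $\rho$ is small compared with $m$. The exact constant in the exponent is also open, and the corresponding question for multiway partitioning is left open in~\cite{bdw}. Lastly, it would be interesting to classify the rules under notions of near single-peakedness in which every voter may deviate slightly from the axis, since property (F2) would then have to hold against a larger set of ballots.

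\end{document}
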